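# Awareness Logics Without Closure: What a Single Event Model Can Enforce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proietti, Velázquez-Quesada and Yuste-Ginel axiomatise dynamic logics for classes of awareness models defined by group properties, admitting only event models that keep the class closed. We ask what their proof system axiomatises when other event models are admitted. It remains complete for the largest closed subclass, and we study how complicated this subclass can be. On reflexive models, and on S5 models with at least two agents, every satisfiable non-empty list of group properties obeys a dichotomy. If the properties leave room for uncertainty about awareness, then every recursively enumerable theory over a finite vocabulary is enforced by a single finite event model, using auxiliary objects but no auxiliary agents or atoms. If they make awareness common knowledge, this fails. A version of the positive half, relative to serial models, holds for the original system without frame conditions. In particular, with two or more agents, one event model can make the logic of awareness introspection undecidable. Finitely many event models with Boolean preconditions never do.

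## 1 Introduction

Awareness logics [9] give every agent, at every world, a set of items of which she is aware. Proietti, Velázquez-Quesada and Yuste-Ginel [16] treat these items as abstract objects. They study eight *group properties*, which tie an agent's objects to those of other agents in the worlds she considers possible. Product update can destroy such properties, and this raises the *closure problem* [2, 4]: given a class of models, find event models that do not lead out of it. The dynamic logics of [16] admit only event models certified by a closure theorem, and the authors observe that this theorem is what makes their replacement rule sound. A natural action such as private forgetting may therefore have to be remodelled before it can be used.

We turn the problem around. If we keep both the action and the proof rules, the class of models has to shrink. Which constraints can arise in this way? One might expect a few more conditions of the same simple shape as the group properties. We show that, on reflexive and on multi-agent S5 models, *every* recursively enumerable (r.e.) theory over a finite vocabulary arises from a single event model, unless the group properties trivialise awareness. Trivialisation, whose study is left open in [16], is the exact boundary.

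Iterated updates are known to simulate machines [3, 6, 13, 14], and plan existence is undecidable already with preconditions of modal depth one and no postconditions [1]. Our encoding of counters by chains follows [3]. The planning reductions run a machine in a model built for the purpose. Here the machine must run inside an arbitrary model and evaluate unboundedly many formulas there, while every intermediate model obeys both the group properties and the theory being checked. The outcome is a representation theorem, analogous to finite axiomatisability with additional predicates [7, 12] and to the simulation of effective subshifts by subshifts of finite type [11]. A different response to the failure of closure is taken in [4], where the semantics of announcements is changed.

Section 2 recalls the framework and characterises trivialisation. Section 3 introduces the largest closed subclass and states the dichotomy. Section 4 draws the consequences for the proof systems, and Section 5 concludes. The longer proofs are given in the Appendix.

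## 2 Basic framework

Fix a finite non-empty set Ag of agents, and effectively enumerated infinite sets of atoms and of objects. Definitions 1 and 2 and the group properties come from [16].

**Definition 1 (Models and language).** A *model* M has a non-empty set W of worlds, a relation R_i for each agent i, a valuation of the atoms, and a set 𝒪_i(w) of objects for each agent and world. *Static formulas* are given by

φ ::= ⊤ | p | O_i o | ¬φ | φ∧φ | □_i φ,

where O_i o is true at w iff o ∈ 𝒪_i(w). We write M ⊨ Θ if all formulas in Θ are true at all worlds of M.

The pairs in R_i are called *i-arrows*. A *literal* is p, O_i o, or the negation of either. The *owners* of o at w are the agents i with o ∈ 𝒪_i(w).

**Definition 2 (Event models and product update).** An *event model* E has a finite non-empty set of events and a relation for each agent. Each event s has a static precondition pre(s) and, for each i, disjoint finite sets of objects eff_i⁺(s) and eff_i⁻(s).

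The worlds of M⊗E are the pairs (w,s) such that pre(s) holds at w. The update is undefined if there are none. There is an i-arrow between two pairs iff there is one in both coordinates. Atoms are inherited from w, and i's objects at (w,s) are (𝒪_i(w) ∪ eff_i⁺(s)) ∖ eff_i⁻(s).

We consider three *bases* B: arbitrary relations (K), reflexive relations (KT) and equivalence relations (S5). We speak accordingly of B-models and B-event models. Updating a B-model with a B-event model gives a B-model.

### 2.1 Group properties and trivialisation

Let f be a partial function with non-empty domain, from agents to non-empty sets of agents. A *group property* is given by one of the eight schemas

±O_i o → □_i ⋀_{j∈f(i)} ±O_j o,  ±O_i o → □_i ⋁_{j∈f(i)} ±O_j o,

required for all i ∈ Dom(f) and all objects o. The sign patterns (+,+), (−,−), (+,−) and (−,+) are called preservation, anti-preservation, inversion and anti-inversion.

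A *specification* Π is a non-empty finite list of group properties, each with its own f. Let Γ(Π) be the set of instances of its schemas. A *Π-model* is a model M with M ⊨ Γ(Π), and 𝔐_B(Π) is the class of B-models that are Π-models.

For Y, Z ⊆ Ag, write Y →_i Z if Π allows an object to have owners Y at the source of an i-arrow and owners Z at its target. A model is a Π-model iff all its arrows are allowed for all objects. Call Y *stable* if Y →_i Y for every i.

**Definition 3 (Trivialisation and switches).** Π *trivialises over B* if, in every model of 𝔐_B(Π), no object changes owners along an arrow. In that case it is always common knowledge who is aware of what.

A *switch* is a triple (Y,Z,d) such that Y and Z are distinct stable sets and Y →_d Z. It is *two-way* if also Z →_d Y.

**Proposition 1.** *Π trivialises over KT iff it has no switch. It trivialises over S5 iff it has no two-way switch.*

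*Proof.* In a reflexive Π-model all owner sets are stable. A change along an arrow therefore gives a switch, which is two-way if the relation is symmetric. Conversely, given a switch, take two worlds with all loops, at which all objects have owners Y and Z respectively. Join them by a d-arrow, in both directions for S5. ∎

**Two standard cases.** *Awareness introspection* is preservation plus anti-preservation with f(i) = {i} for all i. With at least two agents it has the two-way switch (∅,{j},d), where j ≠ d.

Anti-preservation for everyone, with f(i) = Ag for all i, has only the stable sets Ag and ∅. It has the switch (Ag,∅,d) but no two-way switch, so it trivialises over S5 but not over KT. (Thus the "or" in [16, Proposition 2] must be read as "and", as in the paragraph introducing it.)

## 3 Failure of closure, semantically

**Definition 4 (Core).** Let ⋆ be a set of B-event models. Core_B(Π,⋆) is the class of B-models M such that every defined update M⊗E_1⊗…⊗E_n, with n ≥ 0 and E_1,…,E_n ∈ ⋆, is a Π-model.

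This is the largest subclass of 𝔐_B(Π) closed under ⋆. It is also closed under generated submodels.

A finite ⋆ can always be replaced by one event model, the disjoint union E of its members. Indeed, M⊗Eⁿ is the disjoint union of the defined updates of M by sequences of length n from ⋆, so the two cores coincide.

**Example 1 (Private forgetting).** Let Ag = {1,2}, and let Π be anti-preservation for everyone with f(i) = Ag. Consider the event model that is found unsuitable for this class in [16, Example 1]. It has events • and ∘ with precondition ⊤. Agent 1 has loops on both, and agent 2 has arrows from both to ∘. The only effect is that 1 loses the object o at •.

In an update of a Π-model, only the 1-arrows from (w,•) to (v,•) can violate Π. They do so exactly when 2 owns o at v. The update never changes 2's objects, so the core over K consists of the Π-models satisfying □_1¬O_2 o everywhere. Admitting this action commits us to a static law: agent 1 always believes that 2 is unaware of o. ◀

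A *vocabulary* Σ is a finite set of atoms and objects. A *Σ-formula* is a static formula that uses no others. A *Σ-cover* of M is a model with a surjective bounded morphism onto M that preserves the Σ-literals.

**Definition 5 (Enforcing a theory).** Given B and Π, a B-event model E *enforces* a set Θ of Σ-formulas if:

- **(E1)** E mentions no atom outside Σ and has no effect on the objects in Σ;
- **(E2)** M ⊨ Θ for every M ∈ Core_B(Π,E);
- **(E3)** every M ∈ 𝔐_B(Π) with M ⊨ Θ has a Σ-cover in Core_B(Π,E).

So, up to bisimulation over Σ, the core is exactly the class of models of Θ in 𝔐_B(Π). The following is our main result.

**Theorem 1 (Dichotomy).** *Let B = KT, or let B = S5 and |Ag| ≥ 2. Let Π be a specification with 𝔐_B(Π) ≠ ∅. The following are equivalent.*

*(i) Π does not trivialise over B.*

*(ii) For every vocabulary Σ, every r.e. set of Σ-formulas is enforced by a single B-event model.*

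The event model enumerates Θ and evaluates its formulas on a stack of copies of the given model. If one of them fails, it deliberately violates Π. The main obstacle is that its working memory must itself obey Π. With a one-way switch, an object may be able to change owners only once along a path, and only along one agent's arrows. We therefore store information in arrows pointing to further copies of the model, on each of which the auxiliary objects have constant owners.

## 4 Failure of closure, syntactically

Extend the language with modalities [E,s] for E ∈ ⋆. The formula [E,s]φ holds at w iff pre(s) fails at w or φ holds at (w,s) in M⊗E.

**Definition 6 (Dynamic logics).** The logic L_B(Π,⋆) has the usual axiom schemas of B, the formulas Γ(Π), and the reduction axioms

- [E,s]⊤ ↔ ⊤ and [E,s]p ↔ (pre(s) → p);
- [E,s]O_i o ↔ (pre(s) → χ), where χ is ⊤ if o ∈ eff_i⁺(s), is ⊥ if o ∈ eff_i⁻(s), and is O_i o otherwise;
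- [E,s]¬φ ↔ (pre(s) → ¬[E,s]φ);
- \[E,s](φ∧ψ) ↔ ([E,s]φ ∧ [E,s]ψ);
- [E,s]□_iφ ↔ (pre(s) → ⋀_t □_i[E,t]φ), with t ranging over the i-successors of s.

Its rules are modus ponens, necessitation for each □_i, and replacement of provable equivalents, which is not applied to the preconditions inside event models.

For B = K and the event models certified in [16], this is the system studied there. The role of the replacement rule in such systems is analysed in [17].

**Theorem 2 (Completeness without closure).** *For every base B, specification Π and set ⋆ of B-event models, L_B(Π,⋆) is sound and strongly complete for Core_B(Π,⋆).*

Together with Theorem 1, this identifies the static content of these logics.

**Corollary 1.** *Let B and Π be as in Theorem 1, with Π not trivialising over B. A set of Σ-formulas is the set of Σ-theorems of L_B(Π,E), for some B-event model E, iff it is r.e. and contains every Σ-formula that follows from it globally over 𝔐_B(Π).*

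*Proof.* The Σ-theorems are r.e., and by Theorem 2 they form the Σ-theory of a subclass of 𝔐_B(Π). For the converse, take an event model enforcing the given set, and apply (E2), (E3) and Theorem 2. ∎

Over K, a model without arrows belongs to every core, so some relativisation is unavoidable. A model is *serial* if every world has a successor for every agent.

**Theorem 3 (The system without frame conditions).** *Let Π have a switch, and let a ∈ Dom(f) for some property in Π. For every r.e. set Θ of Σ-formulas there is an event model E satisfying (E1) such that, for every Σ-formula φ,*

*L_K(Π,E) ⊢ ◇_a⊤ → φ  iff  M ⊨ φ for every serial Π-model M with M ⊨ Θ.*

**Theorem 4 (Decidability).**

*(a) If ⋆ is finite and its preconditions contain no boxes, then L_B(Π,⋆) is decidable.*

*(b) Under the hypotheses of Corollary 1, or of Theorem 3 with B = K, there is a B-event model E for which L_B(Π,E) is Σ⁰₁-complete. For B = KT, preconditions of modal depth one suffice.*

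Part (a) parallels the decidability of planning with Boolean preconditions [18].

## 5 Conclusion and future work

An event model that breaks a group property acts as a hidden set of axioms. On reflexive and multi-agent S5 models these axioms can be any r.e. theory over a finite vocabulary, provided that some agent can be uncertain about awareness. This gives the closure theorem of [16] further weight: without it, the same short list of reduction axioms need not even yield a decidable logic.

Two questions remain. The negative half of Theorem 1 uses the ban on auxiliary atoms in (E1), and we do not know whether it survives without the ban. We also do not know whether the dichotomy extends to the bases KD45 and S4.

## Appendix

### Theorem 1, from (i) to (ii), for KT

Fix a switch (Y,Z,d) and an r.e. set Θ of Σ-formulas. Let J consist of d and the agents whose boxes occur in Θ. Steps 1–3 assume only that models are serial, so that they can be reused for Theorem 3.

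**Step 1: formulas as programs.** *Cubes* are given by

γ ::= ⊤ | γ∧α | γ∧◇_jγ | γ∧¬◇_jγ,

where α is a Σ-literal and j ∈ J. Every Σ-formula with boxes in J is effectively equivalent to a finite disjunction of cubes. This follows by induction on modal depth, using disjunctive normal form and distributing diamonds over disjunctions. Apply this to the negations of the members of Θ. We obtain an r.e. set G of cubes such that M ⊨ Θ iff no member of G is true anywhere in M.

Define the *code* of a cube by

⟨⊤⟩ = ε,  ⟨γ∧α⟩ = ⟨γ⟩ test_α,  ⟨γ∧±◇_jγ′⟩ = ⟨γ⟩ push_j ⟨γ′⟩ pop_j^±.

These letters act on a stack (g_0,…,g_k) of subsets of W.

- test_α intersects g_k with the truth set of α.
- push_j appends W.
- pop_j^+ removes g_k and intersects g_{k−1} with the set of worlds having a j-successor in g_k. The letter pop_j^− uses the complement of that set.

By induction on γ, the code ⟨γ⟩ intersects the last entry with the truth set of γ and changes nothing else.

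Take a nondeterministic Turing machine that first selects a member of G, printing nothing, and then prints its code. Two counters can simulate the work tape of any Turing machine [15, Ch. 14]. We thus get a nondeterministic finite automaton with two counters, initially zero, such that:

- each transition increments a counter, decrements one (blocking at zero), tests one for zero (blocking otherwise), or prints a letter;
- every non-empty output of a run is a prefix of the code of a member of G;
- the outputs of the runs that end in a final state are exactly the codes of the members of G.

**Step 2: running programs on labelled models.** For a word u = j_1…j_k over Ag, let H_u be the frame on {0,…,k} with all loops and a j_t-arrow from t−1 to t for each 1 ≤ t ≤ k.

Given a serial M, a run determines a *configuration* c. It consists of:

- the current state;
- the word u_0 listing the agents of the pending pushes;
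- the words u_1 = d^{n_1} and u_2 = d^{n_2}, where n_1 and n_2 are the counter values;
- the stack (g_0,…,g_{|u_0|}) that the output produces from the stack (W).

Let M[c] be the model on W × H_{u_0} × H_{u_1} × H_{u_2}, with coordinatewise arrows and with atoms and objects inherited from M. Its world (w,t_0,t_1,t_2) carries a *label*, consisting of the state and the following bits, for r = 0,1,2:

top_r iff t_r = |u_r|,  bot_r iff t_r = 0,  val iff w ∈ g_{t_0}.

The set Λ of labels is finite. Because the chains have all loops, the projection from M[c] to M is a surjective bounded morphism. Moreover M[c] is serial, and it is reflexive if M is. For the initial configuration c_0, the model M[c_0] is M with a constant label ℓ_0.

A *labelled event model* has no effects, and its preconditions may test labels. Each event s carries a label lab(s), which becomes the label of (x,s) in the update.

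We describe such models by assignments "bit := formula", evaluated before the update, with unmentioned components left unchanged. This abbreviates the following splitting (cf. [8]). Replace each event s by events (s,ℓ), for ℓ ∈ Λ, with label ℓ and with the arrows of s. The precondition of (s,ℓ) says that pre(s) holds and that the assignments produce ℓ.

We use four operations. All their events have loops for all agents.

- **Push(r,j)** has an event s with precondition ¬top_r, and events s′ and s″ with precondition top_r. The events s and s′ are related in both directions by all agents, and there is a j-arrow from s′ to s″. At s and s′, put top_r := ⊥. At s″, put bot_r := ⊥, and also val := ⊤ if r = 0.
- **Pop(r,j,±)** has one event, with precondition ¬top_r. Put top_r := ◇_j top_r. If r = 0, also put val := val ∧ (◇_j top_0 → ±◇_j(top_0 ∧ val)).
- **Zero(r)** has one event, with precondition top_r ∧ bot_r.
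- **Test(α)** has one event, with precondition ⊤. Put val := val ∧ (top_0 → α).

For a transition τ from q to q′, let F_τ be the corresponding operation, with "the state is q" added to all preconditions and the state set to q′. Printed letters use r = 0. Increments and decrements of counter r use Push(r,d) and Pop(r,d,+).

**Lemma 1.** *The update M[c_0]⊗F_{τ_1}⊗…⊗F_{τ_n} is defined iff τ_1…τ_n is a run. It is then isomorphic to M[c], where c is the configuration of that run.*

*Proof.* We use induction on n. The state test holds everywhere or nowhere. Let k = |u_r|.

Push(r,j) keeps every world, through s or s′, and adds one copy of each world with t_r = k. Give the copies the coordinate k+1. The new arrows are exactly those arising from the loops at k+1 and the j-arrow from k to k+1. The assignments give the required labels.

Pop(r,j,±) is undefined iff k = 0. Otherwise u_r ends in j, by the choice of the automaton, and the operation deletes the worlds with t_r = k. Since M is serial, ◇_j top_r holds at a remaining world iff t_r = k−1. For r = 0, such a world satisfies ◇_j(top_0 ∧ val) iff w has a j-successor in g_k.

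Zero(r) keeps all worlds if k = 0 and none otherwise. Test(α) intersects the last stack entry with the truth set of α. ∎

Call these models M[c] *reachable from M*. Call a world *alarming* if its state is final and val holds. After a complete code ⟨γ⟩, the only stack entry is the truth set of γ. Hence:

**(∗)** M ⊨ Θ iff no model reachable from M has an alarming world.

**Step 3: storing labels without violating Π.** Choose distinct objects o_m ∉ Σ, one for each m ∈ Λ×Λ. Let N be a serial model with a labelling λ. Define an unlabelled model N♯ as follows. Its worlds are the pairs (x,m), where x is a world of N and the *sheet* m is either 0 or an element of Λ×Λ. There is a j-arrow from (x,m) to (x′,m′) iff N has a j-arrow from x to x′ and

m = m′,  or  j = d, m = 0 and m′ = (λ(x),λ(x′)).

The owners of o_m are Z on sheet m and Y on every other sheet. All other objects, and all atoms, are inherited from N.

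Then N♯ is a serial Σ-cover of N, and it is reflexive if N is. Along an arrow, the owners of o_m either stay constant and stable, or change from Y to Z along a d-arrow. So N♯ is a Π-model if N is.

Let mark_m be the conjunction of literals saying that the owners of o_m are Z. The formula main = ⋀_m ¬mark_m defines sheet 0. For U ⊆ Λ, translate

- "λ ∈ U" as ◇_d ⋁{mark_{(ℓ,ℓ′)} : ℓ ∈ U};
- ◇_d(λ ∈ U) as ◇_d ⋁{mark_{(ℓ,ℓ′)} : ℓ′ ∈ U};
- ◇_j(λ ∈ U), for j ≠ d, as ◇_j applied to the translation of "λ ∈ U".

Every precondition φ of an F_τ is a Boolean combination of such formulas and Σ-literals. Its translation φ♯ holds at (x,0) in N♯ iff φ holds at x in N. The first clause uses seriality. The third uses the fact that only d-arrows leave sheet 0.

For F = F_τ, define an event model F♯ whose events are the pairs (s,m) of an event and a sheet. Its arrows are defined as in N♯, with lab in place of λ. The precondition of (s,m) is main ∧ pre(s)♯. Its effects set the owners of o_n to Z if n = m, and to Y otherwise. Comparing the definitions, the map ((x,0),(s,m)) ↦ ((x,s),m) gives

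**(1)** N♯ ⊗ F♯ ≅ (N⊗F)♯,

and either side is defined iff the other is.

Finally, apply the same construction to a single event with all loops and label ℓ_0, but make all preconditions ⊤. Call the result Init. It overwrites whatever a model says about the objects o_m, so for every serial M,

**(2)** M ⊗ Init ≅ M[c_0]♯.

**Step 4: the alarm.** Take a property in Π and an agent a in the domain of its f. Let Y_1 be Ag or ∅ according as its first sign is + or −. Let Y_2 be ∅ or Ag according as its second sign is + or −. Since f(a) ≠ ∅, the relation Y_1 →_a Y_2 fails.

Let ψ be the conjunction of main and the translation of "alarming". The event model Alarm has two events s_1 and s_2, both with precondition ψ. It has all loops and an a-arrow from s_1 to s_2. The two events set the owners of one fixed object outside Σ to Y_1 and Y_2 respectively.

Let ⋆ consist of Init, Alarm and all the F_τ♯, and let E be their disjoint union. Then E is reflexive and satisfies (E1).

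*Condition (E2).* Suppose that M is in the core and M ⊭ Θ. By (∗), some N reachable from M has an alarming world x. By (1) and (2), N♯ is in the core. The a-loop at (x,0) gives an a-arrow from ((x,0),s_1) to ((x,0),s_2) in N♯⊗Alarm. This arrow violates Π, a contradiction.

*Condition (E3).* Let 𝒢 consist, up to isomorphism, of the models N♯ with N reachable from some M ∈ 𝔐_B(Π) such that M ⊨ Θ. Every member of 𝒢 is itself in 𝔐_B(Π) and satisfies Θ. Hence 𝒢 is closed under Init, by (2). It is closed under each F_τ♯, by (1) and Lemma 1. By (∗), Alarm is undefined on all its members. So 𝒢 is contained in the core, and M[c_0]♯ ∈ 𝒢 is the required cover of M. ∎

All preconditions of E have modal depth at most two. They have depth at most one if J = {d}.

### Theorem 1, from (i) to (ii), for S5

Now the switch (Y,Z,d) is two-way. An arrow to a marked sheet is shared by a whole equivalence class, so labels must be attached to classes instead of worlds. We redo Steps 1–3 accordingly.

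**Step 1.** Allow all agents in cubes. Call a cube *alternating* if, for each of its conjuncts ±◇_jγ′, the cube γ′ is alternating and has no conjunct of the form ±◇_jγ″ (cf. [10]). On S5 models,

◇_j(φ ∧ ±◇_jφ′) ↔ (◇_jφ ∧ ±◇_jφ′).

Using this in the earlier induction, we may assume that all cubes in G are alternating.

Let lit(γ) be the conjunction of the set of literal conjuncts of γ. It takes only finitely many values. The code ⟨γ⟩ is now the concatenation, over the modal conjuncts ±◇_jγ′ of γ, of the words

push_j ⟨γ′⟩ pop^±_{j,lit(γ′)}.

The automaton has a final state q_α for each value α. The runs ending in q_α print exactly the codes of the γ ∈ G with lit(γ) = α.

A counter value n is represented by the alternating word of length n over two fixed agents. The automaton records the parities of its counters, so each transition knows which agent to push or pop. Consequently no word u_r ever contains two equal adjacent letters.

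**Step 2.** Make the arrows of H_u symmetric. For such words this gives an S5 frame. In place of the stack, a configuration carries a set g_{j,D} ⊆ W for each agent j and each j-class D of H_{u_0}. Each g_{j,D} is a union of j-classes of M, and initially it is W.

A label is now a tuple (λ_j)_{j∈Ag}. At the world (w,t_0,t_1,t_2), the component λ_j consists of the state and these bits:

- top_{r,j}, true iff the j-class of t_r contains |u_r|;
- bot_{r,j}, true iff that class contains 0;
- val_j, true iff w ∈ g_{j,D}, where D is the j-class of t_0.

Thus λ_j is constant on the j-classes of M[c]. Put top_r = ⋀_j top_{r,j} and bot_r = ⋀_j bot_{r,j}. Since |Ag| ≥ 2, these formulas have their former meanings. Zero(r) is unchanged, and the other operations are as follows.

- **Push(r,j)** has an event s with precondition ⊤ and an event s″ with precondition top_r. They are indistinguishable for j only. For every i ≠ j, put top_{r,i} := ⊥ at s and bot_{r,i} := ⊥ at s″. If r = 0, also put val_i := ⊤ at s″ for every i ≠ j.
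- **Pop(r,j,α,±)** has one event, with precondition ¬top_r. Put top_{r,i} := ◇_i top_{r,j} for every i. If r = 0, also put
 val_j := val_j ∧ (top_{0,j} → ±◇_j(top_0 ∧ α ∧ ⋀_{i≠j} val_i)).

Let k = |u_r|. When Push(r,j) is applied, u_r does not end in j, so the j-class of k is {k}. The new node k+1 joins this class. Its other classes are new singletons, which for r = 0 carry the set W.

When Pop(r,j,α,±) is applied and defined, top_{r,j} holds exactly at the nodes k−1 and k. At a node t < k, the formula ◇_i top_{r,j} therefore says that the i-class of t contains k−1. For r = 0, consider the worlds of M that have a j-successor satisfying α and lying in ⋂_{i≠j} g_{i,{k}}. The operation intersects the set on the j-class of k−1 with this set of worlds, or with its complement. The result is again a union of j-classes. So Lemma 1 holds, with the sets g_{j,D} evolving as just described.

Suppose that u_0 does not end in an agent j for which γ has a conjunct ±◇_jγ′. Induction on γ then shows what ⟨γ⟩ does. For each j, it intersects the set on the j-class of the last node with the truth sets of the conjuncts ±◇_jγ′ of γ, and it changes nothing else. Call a world alarming if, for some α, its state is q_α and it satisfies α ∧ ⋀_j val_j. Then (∗) holds.

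**Step 3.** The sheets are now 0, a *marker* (j,ℓ) for each agent j and each possible value ℓ of λ_j, and a *relay* (j,ℓ)° for each marker with j ≠ d. Define equivalence relations ≈_{i,ℓ} on sheets by listing their non-singleton classes.

- For i ≠ d, the only such class is {0, (i,ℓ)°}.
- For i = d, they are {0, (d,ℓ)} and all the pairs {(j,ℓ′)°, (j,ℓ′)} with j ≠ d.

In N♯, agent i relates (x,m) and (x′,m′) iff she relates x and x′ in N, and m ≈_{i,λ_i(x)} m′. This is an equivalence relation, because λ_i is constant on i-classes.

Each marker m has an object o_m ∉ Σ, with owners Z on sheet m and Y elsewhere. These owners change only along d-arrows, and the switch is two-way. So N♯ is a Σ-cover of N, and it is a Π-model if N is.

Sheet 0 is defined by

main = ⋀_m ¬mark_m ∧ ⋀_{j≠d} ⋀_ℓ ¬◇_d mark_{(j,ℓ)}.

At (x,0), the test "λ_d = ℓ" is expressed by ◇_d mark_{(d,ℓ)}. For j ≠ d, the test "λ_j = ℓ" is expressed by ◇_j◇_d mark_{(j,ℓ)}, since the only relay in the j-class of (x,0) is (j,λ_j(x))°. Translate ◇_jφ as ◇_j(main ∧ φ♯).

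Define F♯ and Init as before, except for their relations. Agent i now relates (s,m) and (s′,m′) iff she relates s and s′, the components lab_i(s) and lab_i(s′) are equal, and m ≈_{i,lab_i(s)} m′. These are S5-event models.

For reachable N, the component λ_i is constant on the i-classes of N⊗F_τ. The equality requirement therefore removes no arrow from the update, and (1) and (2) hold.

Step 4 now applies unchanged, with all relations of Alarm taken to be total. ∎

### Theorem 1, from (ii) to (i)

**A test theory.** For KT, let J = {d} for some agent d. For S5, let J consist of two agents. For k ≥ 1, let M_k be a model on the frame H_u. Here u = d^k for KT, while for S5 the word u is the alternating word of length k over J and the arrows are symmetric. All objects have one fixed stable owner set, which exists because 𝔐_B(Π) ≠ ∅.

The vocabulary Σ consists of the following atoms:

- p, true at the even nodes;
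- b, true only at 0;
- e, true only at k;
- n_j for j ∈ J, true at the nodes that have a j-successor other than themselves.

Write ◇φ for ⋁_{j∈J} ◇_jφ, and put

θ = ⋀_{j∈J} (n_j → ◇_j p ∧ ◇_j¬p),  χ_k = b ∧ ◇^k e ∧ ¬◇^{k−1} e.

Let A be a Σ⁰₁-complete set of positive integers, and let Θ_A = {θ} ∪ {¬χ_k : k ∈ A}. We have M_k ⊨ θ, and χ_l holds somewhere in M_k iff l = k. So M_k ⊨ Θ_A iff k ∉ A.

Suppose that Π trivialises over B and that E enforces Θ_A. We show that the complement of A is r.e., a contradiction.

**Certificates.** Let Σ′ be Σ together with the objects mentioned in E. Bisimilarity below is over Σ′. By (E1), it is preserved under update with E.

A *certificate* is a finite set X of finite models in 𝔐_B(Π) satisfying two conditions. First, all objects outside Σ′ have the fixed stable owner set. Second, for every P ∈ X, each world of P⊗E (if defined) is bisimilar to a world of some member of X. Being a certificate is decidable.

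Let P belong to a certificate X. By induction on n, each world of P⊗Eⁿ is bisimilar to a world of a member of X. It therefore satisfies the instances of Γ(Π) for objects in Σ′. The other objects have constant stable owners. So P is in the core. By (E2), if χ_k holds somewhere in P, then k ∉ A.

Conversely, let k ∉ A. Consider the finitely many models obtained from point-generated submodels of M_k by giving each object of Σ′ some constant stable owner set. Let X be the set of those that lie in the core.

*Claim. Let N be in the core, and let h: N → M_k preserve arrows and the Σ-literals. Then each world x of N is bisimilar to a world of a member of X.*

Each node of M_k has at most one j-successor other than itself, and this successor has the opposite value of p. The model N is reflexive, and it satisfies θ by (E2). Hence h satisfies the back condition and is a bounded morphism over Σ.

Since Π trivialises, owner sets are constant on the submodel generated by x. So this submodel is a Σ′-cover of one of the finitely many models just considered, say P. Each world of P⊗Eⁿ is bisimilar to a world of N⊗Eⁿ. As above, it follows that P is in the core, so P ∈ X. This proves the claim.

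Apply the claim to P⊗E and its projection, for each P ∈ X. This shows that X is a certificate. Next apply it to the cover of M_k given by (E3). This shows that χ_k holds somewhere in a member of X.

Thus k ∉ A iff χ_k holds somewhere in a member of some certificate. This is an r.e. condition. ∎

### Theorem 2 (Completeness without closure)

All axioms are valid on the core, and modus ponens and necessitation preserve this validity. So does replacement, by induction on the context. The case of [E,s] uses the closure of the core under E.

For completeness, recall the inside-out reduction of [16]. It uses only the reduction axioms and the rules. It gives every formula a static equivalent, with the equivalence both provable and true in all models.

The static theorems of L_B(Π,⋆) include all static instances of the axioms of B, and they are closed under modus ponens and necessitation. If the logic is consistent, their canonical model C is therefore a B-model satisfying the Truth Lemma [5, Ch. 4]. Here the formulas O_i o are treated as atoms. By the reduction, all theorems hold throughout C, and every consistent set is satisfied in C.

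It remains to show that C is in the core. If φ is a theorem, replacement gives [E,s]φ ↔ [E,s]⊤, so [E,s]φ is a theorem. Hence C ⊨ [E_1,s_1]…[E_n,s_n]φ for every φ ∈ Γ(Π) and every sequence of events from ⋆. This says that every defined iterated update of C is a Π-model. ∎

### Theorem 3 (The system without frame conditions)

Use Steps 1–3 of the KT construction, and take Y_1, Y_2 and ψ as in Step 4.

For a formula ξ, let Alarm(ξ) have an event s_1 with precondition ξ and an event s_2 with precondition ⊤. Their effects are as in Step 4. The only arrow is an a-arrow from s_1 to s_2. The update violates Π if ξ holds at a world with an a-successor. If ξ holds nowhere, the update has no arrows.

Let E be the disjoint union of Init, all the F_τ♯, Alarm(ψ) and Alarm(ψ′), where

ψ′ = ◇_a⊤ ∧ ¬⋀_{j∈Ag} (◇_j⊤ ∧ □_j◇_a⊤).

In a model of the core, ψ′ holds nowhere. So a world with an a-successor generates a serial submodel M, which is again in the core. If M ⊭ Θ, then (∗), (1) and (2) give a serial model N♯ in the core in which ψ holds somewhere. Updating it with Alarm(ψ) violates Π. Hence M ⊨ Θ. By Theorem 2, this proves the implication from right to left.

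For the other implication, let 𝒢 consist of all models without arrows, together with the models N♯ such that N is reachable from a serial Π-model of Θ. Models without arrows are Π-models, and their updates have no arrows. In the remaining members of 𝒢, both ψ and ψ′ hold nowhere. As in Step 4, it follows that 𝒢 is contained in the core.

So every serial Π-model M of Θ has the serial Σ-cover M[c_0]♯ in the core. If ◇_a⊤ → φ is a theorem, then φ holds throughout this cover, and hence throughout M. ∎

### Theorem 4 (Decidability)

**(a)** Let Σ contain all atoms and objects mentioned in ⋆, and at least one object. A *type* is a maximal consistent conjunction of Σ-literals. Since preconditions contain no boxes, each event acts on types as a partial function. An i-arrow between events then acts on pairs of types.

Call a pair of types *i-bad* if some finite sequence of i-arrows from members of ⋆ takes it to a pair that Π forbids on an i-arrow. This is reachability in a finite graph, so it is decidable.

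The i-arrows of the iterated updates of M are exactly those arising from an i-arrow of M and an applicable sequence of this kind. Objects outside Σ keep their owners. So a model in 𝔐_B(Π) lies in the core iff it globally satisfies the conjunction κ of all formulas σ → □_i¬σ′ such that (σ,σ′) is i-bad.

By Theorem 2, a static φ is a theorem iff it follows globally, over B-models, from κ and Γ(Π). Only the finitely many instances of Γ(Π) for objects in Σ or φ matter: in a countermodel, all other objects can copy the owners of one object of Σ. Global consequence from a finite set is decidable for K, KT and S5, by filtration [5, §2.3]. Dynamic formulas reduce effectively to static ones.

**(b)** Apply Theorem 1 or Theorem 3 to the test theory Θ_A, using its KT version when B = K. If k ∈ A, then ¬χ_k ∈ Θ_A. If k ∉ A, then M_k is a reflexive model of Θ_A in 𝔐_B(Π) in which χ_k holds somewhere.

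So k ∈ A iff ¬χ_k is a theorem or, when B = K, iff ◇_a⊤ → ¬χ_k is a theorem. The logic is r.e., and is therefore Σ⁰₁-complete.

For KT, let the agent d of the test theory be the agent of the switch. Then J = {d} in the construction, and all preconditions have modal depth at most one. ∎
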